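\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{regcondition}{Regularity Condition}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rw}{\overline{R}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Many Neighbors are Enough: Exact Worst Case Risk Under Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An active learner chooses its queries after seeing earlier labels, so it can arrange label noise into patterns which mislead a classifier. \citet{goetz2019} showed that forced random sampling protects bounded support estimators from this, but fails to protect $k$-NN for some slowly growing $k_n$. We determine exactly when it protects $k$-NN. With a pool of $m_n$ points and $s_n$ expected random queries, $k$-NN is consistent for every active learning algorithm and every almost everywhere continuous regression function $f$ if and only if $\log(m_n/s_n)\ll k_n\ll s_n$. At the critical scale $\log(m_n/s_n)/k_n\to c$, for bounded densities, we find the limiting worst case risk. Under the maximum norm the prediction can be reversed where $KL(\frac12\|f(x))<c$, and cannot be reversed where this divergence exceeds $c$. Under the Euclidean norm on $\mathbb{R}^d$ the threshold is $c/d$ when the pool is large, and always lies between $c/d$ and $2c/(d+1)$. The upper bounds come from one theorem on weighted averaging estimators with noisy labels, which also covers bounded support estimators and Gaussian kernels.
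\end{abstract}

\section{INTRODUCTION}

With \textit{iid} training data, $k$-NN is consistent as soon as $k_n\to\infty$ and $k_n/n\to0$ \citep{stone1977}. With actively selected data this is no longer enough, even if infinitely many queries are made at random. \citet{goetz2019} gave a one dimensional example with noise level $\eta<\frac12$, and a sequence $k_n\le\log\log n$ tending to infinity, for which the risk comes arbitrarily close to $1-\eta$. They also proved that estimators with bounded support weights, such as histograms, remain consistent. Neither result says what happens for larger $k_n$. Can more neighbors restore consistency, and how many are needed?

We answer this for every pool size and exploration schedule in their model. The deciding quantity is $m_n/s_n$, the number of pool points per random query. If $k_n$ is of order $\log(m_n/s_n)$, the space splits into a noisy region where an active learner can reverse almost all predictions, and a cleaner region where it can reverse almost none. We locate the boundary between them, which gives a formula for the limiting worst case risk. The boundary depends on the norm. With a large pool in $\mathbb{R}^d$, the maximum norm needs $d$ times as many neighbors as the Euclidean norm.

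We proceed in four steps:
\begin{enumerate}
\item Bound the worst case risk of any weighted averaging estimator whose weights can be approximated from a short list fixed before labels are seen (Theorem \ref{thm:general}). This contains the bounded support theorem of \citet{goetz2019}.
\item Find the limiting worst case risk of $k$-NN (Theorem \ref{thm:main}, our main result).
\item Deduce a necessary and sufficient condition for consistency (Theorem \ref{thm:iff}).
\item Identify how much random sampling is needed before any choice of $k_n$ works (Corollary \ref{cor:explore}).
\end{enumerate}

\section{SETTING AND BACKGROUND}

We use the pool setting of \citet{goetz2019}. The covariate $X$ has distribution $P_X$ with bounded support $\X\subset\mathbb{R}^d$, the label is $Y\in\{0,1\}$, and $f(x)=P(Y=1\mid X=x)$ for $x\in\X$. The Bayes classifier $f^*=\ind_{f>1/2}$ has risk $R^*$. For a budget of $n$ labels, the pool $D_n$ consists of $m_n$ \textit{iid} copies of $(X,Y)$, where $n/m_n\to0$. Its covariates $D_n(X)$ are visible and its labels are hidden until queried. Pool points count as distinct even if their covariates coincide. We write $(X_i,Y_i)$ for the $i^{th}$ point queried and $(X,Y)$ for an independent test point.

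A weighted averaging estimator predicts $f_n(x)=1$ if $\sum_iW_{ni}(x)Y_i>\frac12$ and $f_n(x)=0$ otherwise. The weights are nonnegative, sum to at most 1, and depend on $x,X_1,\dots,X_n$. For $k$-NN, the $k_n\le n$ labelled points nearest to $x$ each have weight $1/k_n$, with distance ties broken by index in the pool. Distances are in the Euclidean norm or the maximum norm, and $B_{x,r}$ is an open ball. The risk under a query algorithm $A$ is
\begin{equation}\label{eq:excess}
R_n(A)=P(f_n(X)\ne Y)=R^*+E\big[|2f(X)-1|\,\ind_{f_n(X)\neq f^*(X)}\big].
\end{equation}
We measure how clean the labels are by a Kullback--Leibler divergence between Bernoulli distributions,
\[
I(\eta)=KL(\tfrac12\|\eta)=-\tfrac12\log\big(4\eta(1-\eta)\big)\in[0,\infty].
\]
For $t\in[0,\infty]$ define
\[
R^-(t)=R^*+E\big[|2f(X)-1|\,\ind_{I(f(X))<t}\big],\qquad
R^+(t)=R^*+E\big[|2f(X)-1|\,\ind_{I(f(X))\le t}\big].
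\]
These are the risks obtained by reversing $f^*$ below the level $t$. They are equal for all but countably many $t$, and $R^\pm(0)=R^*$.

The closest results to ours are Theorems 5.11, 5.12 and 6.1 of \citet{goetz2019}, whose use of forced sampling follows \citet{dasgupta2012}. \citet{kontorovich2018} and \citet{rittler2023} analyze particular query algorithms with modified nearest neighbor predictors, while we allow every query algorithm and leave the predictor unchanged. In an online model, \citet{bhattacharjee2025} show that adaptive sampling can defeat $k$-NN by turning noise into spurious patterns. They prove consistency when the sampling process is uniformly absolutely continuous, as \citet{dasgupta2024} did for 1-NN without noise. An arbitrary pool algorithm need not have that property.

We borrow two ideas from other areas. \citet{beneliezer2020} attack random sampling of a stream by binary search, and defend it by a martingale inequality and a union bound, with a threshold logarithmic in the size of the universe. Our bounds follow this pattern, and the new work lies in matching the constants and in the geometry. The concavity used in Lemma \ref{lem:close} is the semiconcavity of the squared distance to a measure \citep{chazal2011}.

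\section{AUGMENTED ALGORITHM}

Throughout, $A$ is augmented as in Algorithm 1 of \citet{goetz2019}. At step $i$ an independent coin lands heads with probability $p_i$. On heads we query a uniformly random unlabelled pool point, and call this a \textit{random step}. On tails $A$ chooses an unlabelled pool point. We require
\[
p_i\searrow0,\qquad s_n=\sum_{i=1}^np_i\to\infty .
\]
We often write $m,s,k$ for $m_n,s_n,k_n$. Note that $s/n\to0$ and $m/s\to\infty$.

The algorithm $A$ may be randomized and may use $D_n(X)$, the past and the budget $n$. (The pool size already reveals $n$ when $m_n$ is strictly increasing.) For a given distribution, the \textit{worst case risk} is $\Rw=\sup_AR_n(A)$. A single $A$ comes within $1/n$ of this supremum for every $n$, so the estimator is consistent for every $A$ exactly when $\Rw\to R^*$. Our proofs never relate different budgets, so all results also hold along subsequences.

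Two facts about the random steps will be used repeatedly.

\begin{lemma}\label{lem:explore}
The following hold for every $A$.
\begin{enumerate}[(i)]
\item Let $j>0$. Given $X$ and $D_n(X)$, fix a set $V$ of at least $4jm/s$ pool points. The conditional probability that fewer than $j$ of them get labelled is at most $e^{-j/4}$.
\item If $m\ge2n$, the expected number of random steps landing in a fixed set $B\subset\mathbb{R}^d$ is at most $2sP_X(B)$.
\end{enumerate}
\end{lemma}

\section{SUFFICIENCY IN THE NOISY CASE}

The following is assumed in all of our results.

\begin{regcondition}\label{reg}
The function $f:\X\to[0,1]$ is continuous at $P_X$-almost every point.
\end{regcondition}

The bounded support condition of \citet{goetz2019} fixes the unnormalized weight of each point before its label is seen. We instead let the active learner choose among several weight functions after seeing the labels, and keep count of how many choices it has.

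\begin{condition}[with rate $c\in[0,\infty)$]\label{cond}
For each $\delta\in(0,\frac12)$ there are constants $M_n\to\infty$ and $H_n$ with $\limsup M_n^{-1}\log H_n\le c$, and lists $\mathcal{H}_n(x)$ of $H_n$ functions from the pool to $[0,1]$, as follows. The lists depend only on $x$ and $D_n(X)$, measurably. With probability at least $1-\delta-o(1)$, uniformly in $A$, some $w\in\mathcal{H}_n(X)$ satisfies
\begin{align*}
&1)\quad w(X_i)=0\text{ whenever }X_i\notin B_{X,\delta},\\
&2)\quad |w|:=\textstyle\sum_{i=1}^nw(X_i)\ge M_n,\\
&3)\quad \textstyle\sum_{i=1}^n\big|W_{ni}(X)-w(X_i)/|w|\big|\le\delta.
\end{align*}
\end{condition}

\begin{theorem}\label{thm:general}
If a weighted averaging estimator satisfies Condition \ref{cond} with rate $c$, then $\limsup\Rw\le R^+(c)$. In particular, rate $0$ gives consistency for every $A$.
\end{theorem}

The proof is unchanged under query synthesis, where $A$ may query any point of $\X$, if the lists consist of functions on $\X$ which depend only on $x$. Theorem 6.1 of \citet{goetz2019} is then a case with $H_n=1$. It concerns weights proportional to a uniformly bounded $w_n(x,\cdot)$ whose support shrinks to $x$, and whose total over the random steps diverges in probability. We list a constant multiple of this one function and let $M_n\to\infty$ slowly.

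Condition \ref{cond} also holds for estimators which that theorem excludes.

\begin{proposition}\label{prop:examples}
Let $P_X$ be arbitrary.
\begin{enumerate}[(i)]
\item Let $K:\mathbb{R}^d\to[0,1]$ be bounded away from $0$ near the origin. The estimator with weights proportional to $K((X_i-x)/h_n)$ has rate $0$ if $h_n\to0$, $s_nh_n^d\to\infty$, and $n\sup_{\|u\|\ge r/h_n}K(u)=o(s_nh_n^d)$ for every $r>0$.
\item $k$-NN has rate $c$ if $k_n/s_n\to0$ and $\log(m_n/s_n)/k_n\to c<\infty$.
\end{enumerate}
\end{proposition}

For the Gaussian kernel, the last requirement in (i) holds when $h_n^2\log n\to0$.

\section{NEAREST NEIGHBOR ESTIMATORS}

Our main result shows that the rate in Proposition \ref{prop:examples}(ii) is exact for the maximum norm, and that the Euclidean norm does better.

\begin{theorem}\label{thm:main}
Assume Regularity Condition \ref{reg} and that $P_X$ has a bounded density. Let the estimator be $k$-NN with
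\[
\frac{k_n}{s_n}\to0,\qquad\frac{\log(m_n/s_n)}{k_n}\to c\in[0,\infty].
\]
\begin{enumerate}[(i)]
\item For the maximum norm, and hence whenever $d=1$,
\[
R^-(c)\le\liminf\Rw\le\limsup\Rw\le R^+(c).
\]
\item For the Euclidean norm, if $\log(n/s_n)=o(\log(m_n/s_n))$,
\[
R^-(c/d)\le\liminf\Rw\le\limsup\Rw\le R^+(c/d).
\]
\item For the Euclidean norm without that assumption, the lower bound in (ii) still holds, and $\limsup\Rw\le R^+(2c/(d+1))$.
\end{enumerate}
\end{theorem}

In (i) and (ii) this gives the limit of $\Rw$, unless $I(f(X))$ has an atom at the threshold. For example, take $f\equiv\eta\in(0,\frac12)$, $p_i=1/\log(i+2)$, $m_n=n^2$ and $k_n\sim a\log n$. With the maximum norm, $\Rw\to1-\eta$ if $a<1/I(\eta)$ and $\Rw\to\eta$ if $a>1/I(\eta)$. With the Euclidean norm the same jump happens at $a=1/(dI(\eta))$.

The criterion for consistency needs neither a density nor the extra assumption in (ii).

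\begin{theorem}\label{thm:iff}
Fix $d$ and either norm. Then $k$-NN is consistent for every $A$ and every distribution satisfying Regularity Condition \ref{reg} if and only if
\[
\frac{k_n}{s_n}\to0\qquad\text{and}\qquad\frac{k_n}{\log(m_n/s_n)}\to\infty .
\]
\end{theorem}

\begin{corollary}\label{cor:explore}
A sequence $k_n$ as in Theorem \ref{thm:iff} exists if and only if $\log m_n=o(s_n)$. If $p_i=1/i$, $P_X$ has a bounded density and $f\equiv\eta\in(0,\frac12)$, then $\Rw\to1-\eta$ for every sequence with $k_n/s_n\to0$.
\end{corollary}

Theorem 5.12 of \citet{goetz2019} treats $p_i=1/i$ and the uniform distribution on $[0,1]$. It obtains risk $1-\eta-\epsilon$ for one sequence $k_n$, which depends on $\epsilon$. Corollary \ref{cor:explore} removes the $\epsilon$ and covers every $k_n=o(s_n)$ in every dimension. It also shows that the failure can be repaired. With $p_i=i^{-1/2}$ and a pool of polynomial size, $k_n\sim\log^2n$ is consistent for every $A$.

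\subsection{Informal description of proof}

The attack divides space into cells which receive only a small multiple of $k$ random queries. Near the center of each cell it builds $2d$ \textit{ladders}. A ladder is a sequence of small sets, its \textit{rungs}, which all test points in a sector of the cell rank in the same order of distance. Under the maximum norm the rungs can be thin slabs, and there is room for about $m/s$ nonempty ones. Under the Euclidean norm we use small cubes along a line, and there is room for about $(m/s)^{1/d}$.

From each rung we take a block of $b$ pool points, and call the block a success if a clear majority of its labels disagree with $f^*$. This has probability $q\approx e^{-bI(f)}$. An unbalanced binary search finds $k/b$ successes and leaves every failure behind them. It needs about $q^{-k/b}\approx e^{kI(f)}$ rungs. Since $b$ is a constant, it uses only $O(k)$ queries per cell and $O(s)=o(n)$ in total. Blocks are what let us reach the exact exponent within the budget, however slowly $p_i$ decays.

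For the Euclidean upper bound we round the distance to the $k^{th}$ neighbor up to a coarse grid, which gives a short list for Condition \ref{cond}. Rounding lets some extra labelled points into the ball. For most test points they must all be very close to the $k^{th}$ neighbor, and a random pool has few points in so small a set.

\subsection{Formal proof}

We begin with the search.

\begin{lemma}\label{lem:search}
Suppose $L$ ordered blocks are independently successes, each with probability at least $q\in(0,\frac12]$. Let $J\ge1$ be an integer, $\alpha\in(0,1)$ and $T=\lceil J/(\alpha q)\rceil$, and assume
\begin{equation}\label{eq:room}
\log L\ge J\big(\log(1/q)+2/\alpha\big)+1+\log(T+1).
\end{equation}
There is a deterministic search which inspects at most $T$ blocks, such that every inspected success precedes every inspected failure in the order. With probability at least $1-\alpha$ it finds exactly $J$ successes.
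\end{lemma}

Running this search on every ladder gives the lower bounds.

\begin{proposition}\label{prop:attack}
Under the hypotheses of Theorem \ref{thm:main}, $\liminf\Rw\ge R^-(c/\gamma)$, where $\gamma=1$ for the maximum norm and $\gamma=d$ for the Euclidean norm.
\end{proposition}

For the next three statements assume the hypotheses of Theorem \ref{thm:main}, with the Euclidean norm and $c<\infty$. Then $k\to\infty$. Define $r$, $N$ and $U$ by
\[
r^d=\frac ks\min\big(k,\sqrt{s/k}\big),\qquad N=mr^d,\qquad U=knr^d .
\]
Thus $r\to0$, $sr^d/k\to\infty$, and
\begin{equation}\label{eq:logs}
\log N=\log(m/s)+O(\log k),\qquad\log U=\log(n/s)+O(\log k).
\end{equation}
Let $H=H_n$ be a positive integer and $\epsilon=1/H$. The \textit{shells} around $x$ are the sets $B_{x,j\epsilon r}\setminus B_{x,(j-1)\epsilon r}$ for $1\le j\le H$. Write $X^{(k)}$ for the $k^{th}$ nearest labelled point to $X$. An \textit{intruder} is a labelled point in the same shell around $X$ as $X^{(k)}$ which is not among the $k$ nearest.

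\begin{lemma}\label{lem:close}
Let $\tau$ be either $k^2\sqrt\epsilon$ or $U^2\epsilon$. With probability tending to 1, uniformly in $A$, we have $X^{(k)}\in B_{X,r}$ and every intruder $y'$ satisfies $\|y'-X^{(k)}\|_\infty\le\tau r$.
\end{lemma}

\begin{lemma}\label{lem:spread}
Fix $\delta>0$ and suppose $\epsilon\tau^{d-1}N\le1$. With probability tending to 1, every pool point $y\in B_{X,r}$ has fewer than $\delta k/2$ other pool points $y'$ in its shell with $\|y'-y\|_\infty\le\tau r$.
\end{lemma}

Together these show that there are few intruders.

\begin{proposition}\label{prop:euclid}
Euclidean $k$-NN satisfies Condition \ref{cond} with rate $2c/(d+1)$. If $\log(n/s)=o(\log(m/s))$, it does so with rate $c/d$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bounds are Proposition \ref{prop:attack}. If $c=\infty$ the upper bounds follow from \eqref{eq:excess}. If $c<\infty$ apply Theorem \ref{thm:general}, using Proposition \ref{prop:examples}(ii) for part (i) and Proposition \ref{prop:euclid} for parts (ii) and (iii).
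\end{proof}

\section{CONCLUSION AND FURTHER DIRECTIONS}

Under noise and active learning, the classical weighted averaging estimators differ in how many weightings the learner can choose from after seeing labels. A histogram offers one, while $k$-NN offers a number which grows with the pool. Forced sampling makes $k$-NN consistent exactly when $k$ outgrows $\log(m/s)$ and remains small compared with $s$. For fixed $k$ and $s$, a larger pool can therefore make the worst case worse.

The consistency criterion is complete for both norms, but the risk formula has one gap. For the Euclidean norm with $d\ge2$, when $\log(n/s)$ is comparable to $\log(m/s)$, we have only placed the threshold between $c/d$ and $2c/(d+1)$. We expect that it is $c/d$ but have not proved this. It would also be useful to know the behaviour exactly at the threshold, and to find lists for data dependent partitions such as trees and forests.

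\section{Appendix: PROOFS}

\subsection{AUGMENTED ALGORITHM}

\begin{proof}[Proof of Lemma \ref{lem:explore}]
(i) Let $N_i$ count the labelled points of $V$ after step $i$. Since $|V|\ge4j$, at least half of $V$ is unlabelled while $N_{i-1}<j$. Step $i$ then labels a point of $V$ with conditional probability at least $p_i|V|/(2m)\ge2jp_i/s$. Hence
\[
E\big[e^{-N_i}\ind_{N_i<j}\big]\le\big(1-(1-e^{-1})2jp_i/s\big)\,E\big[e^{-N_{i-1}}\ind_{N_{i-1}<j}\big].
\]
Iterating gives $P(N_n<j)\le\exp\big(j-2j(1-e^{-1})\big)\le e^{-j/4}$.

(ii) At least $m/2$ points are unlabelled at every step. Given the pool, step $i$ is therefore random and lands in $B$ with probability at most $2p_i/m$ times the number of pool points in $B$. Take expectations and sum over $i$.
\end{proof}

\subsection{SUFFICIENCY IN THE NOISY CASE}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Fix $\eta\in(0,\frac12)$ with $I(\eta)>c$, and put $\lambda=\log\frac{1-\eta}{\eta}$. Take $\delta$ so small that $I(\eta)-\delta\lambda>c$. Let $\X_\delta$ be the closed set of $x\in\X$ such that either $f\le\eta$ on all of $B_{x,\delta}\cap\X$, or $f\ge1-\eta$ on all of it.

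Condition on $D_n(X)$ and on $X=x\in\X_\delta$, and suppose first that $f\le\eta$ on the ball. Fix a listed function $w$ and set it to zero outside $B_{x,\delta}$. This changes no value $w(X_i)$ when property 1) holds. We use the standard likelihood ratio supermartingale, with
\[
\ell(1)=\frac1{2\eta},\qquad\ell(0)=\frac1{2(1-\eta)},\qquad\text{so that}\quad\log\ell(y)=I(\eta)+\lambda(y-\tfrac12).
\]
Hidden labels are independent given $D_n(X)$, and queries do not use them. So given the past and the choice of $X_i$, the label $Y_i$ is Bernoulli with mean $f(X_i)$. If $f(X_i)\le\eta$ then $\ell(Y_i)$ has conditional mean at most 1, and by Jensen's inequality so does $\ell(Y_i)^{w(X_i)}$. Otherwise $w(X_i)=0$. Therefore
\[
E\prod_{i=1}^n\ell(Y_i)^{w(X_i)}\le1 .
\]
If $w$ satisfies 1)--3) and $f_n(x)=1$, then $\sum_iw(X_i)Y_i\ge(\frac12-\delta)|w|$, so the product is at least $\exp(M_n(I(\eta)-\delta\lambda))$. By Markov's inequality and a union bound, the probability that this happens for some listed $w$ is at most
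\[
H_n\exp\big(-M_n(I(\eta)-\delta\lambda)\big)\to0 .
\]
If $f\ge1-\eta$ on the ball, the same argument applies to $1-Y_i$, because $f_n(x)=0$ and 3) give $\sum_iw(X_i)(1-Y_i)\ge(\frac12-\delta)|w|$. The bound does not depend on $A$, so by \eqref{eq:excess}
\[
\limsup\Rw\le R^*+E\big[|2f(X)-1|\,\ind_{X\notin\X_\delta}\big]+\delta .
\]
As $\delta\downarrow0$, the sets $\X_\delta$ increase to a set containing every continuity point with $I(f(x))>I(\eta)$. Hence $\limsup\Rw\le R^+(I(\eta))$. Let $I(\eta)\downarrow c$ and use the right continuity of $R^+$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
(i) Write $h=h_n$ and suppose $K\ge\beta>0$ on $B_{0,a}$. List the single function $w(y)=K((y-x)/h)\ind_{y\in B_{x,\delta}}$, which satisfies 1). Partition $\X$ into at most $Ch^{-d}$ sets of diameter less than $ah$. With probability at least $1-\delta$, the set containing $X$ has mass at least $\delta h^d/C$. Since $mh^d\to\infty$, such a set holds at least $\delta mh^d/(2C)$ pool points with probability tending to 1. By Lemma \ref{lem:explore}(i), at least $j=\delta sh^d/(8C)$ of them are then labelled with probability tending to 1. This gives 2) with $M_n=\beta j$. The kernel weight outside $B_{X,\delta}$ totals at most $t=n\sup_{\|u\|\ge\delta/h}K(u)$, so the sum in 3) is at most $2t/M_n\to0$.

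(ii) Here $k\to\infty$, because $m/s\to\infty$ and $c<\infty$. Put $M_n=k$ and $H_n=\lceil4km/s\rceil$, so that $k^{-1}\log H_n\to c$ and $H_n/m\to0$. For $1\le j\le H_n$, list the indicator of the $j$ pool points nearest to $x$. By Lemma \ref{lem:explore}(i), with probability at least $1-e^{-k/4}$ the $H_n$ pool points nearest to $X$ include $k$ labelled ones. One listed set then contains exactly $k$ labelled points, namely the $k$ nearest, which gives 2) and 3). Every $x\in\X$ has $P_X(B_{x,\delta})>0$, and $H_n/m\to0$. So by the law of large numbers and dominated convergence, all listed sets lie in $B_{X,\delta}$ with probability tending to 1. This gives 1).
\end{proof}

\subsection{NEAREST NEIGHBOR LOWER BOUND}

\begin{proof}[Proof of Lemma \ref{lem:search}]
Maintain a run of consecutive uninspected blocks, initially all $L$. If the run has length $l$, inspect its block number $\lceil(1-q)l\rceil$. After a success keep the part of the run after that block, which has length at least $ql-1$. After a failure keep the part before it, which has length at least $(1-q)l-1$. Stop at $J$ successes or $T$ inspections.

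The run always lies after all inspected successes and before all inspected failures, which gives the claimed order. Since $(1-q)^T\ge e^{-2qT}\ge e^{-2J/\alpha-1}$, assumption \eqref{eq:room} shows that the run always has length at least $Lq^J(1-q)^T-T\ge1$. So the search is well defined. Each inspection succeeds with conditional probability at least $q$. The waiting time for $J$ successes in independent trials of probability $q$ has mean $J/q$, so it exceeds $T$ with probability at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:attack}]
We may assume $c>0$. Let $g\le\Gamma$ be the density of $P_X$. Fix $\alpha\in(0,1)$ and $\eta\in(0,\frac12)$ with $I(\eta)<c/\gamma$, and put
\[
\mathcal{T}=\{x\in\X:\eta<f(x)<1-\eta,\ f(x)\ne\tfrac12\}.
\]
We will construct $A$ with
\begin{equation}\label{eq:goal}
\limsup P\big(X\in\mathcal{T},\ f_n(X)=f^*(X)\big)\le7\alpha .
\end{equation}
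By \eqref{eq:excess} this gives $\liminf\Rw\ge R^-(I(\eta))-7\alpha$. The result follows on letting $\alpha\downarrow0$ and $I(\eta)\uparrow c/\gamma$. The constants chosen below do not depend on $n$.

\medskip\noindent\textit{Step 1: block size.}
If $c=\infty$, take $b=1$, $\delta=\frac12$ and $q=\eta$. If $c<\infty$, choose $\delta\in(0,\frac12)$ with $KL(\frac12+\delta\|\eta)<c/\gamma$, and put
\[
q=P\big(\mathrm{Bin}(b,\eta)\ge(\tfrac12+\delta)b\big).
\]
By Stirling's formula $b^{-1}\log(1/q)\to KL(\frac12+\delta\|\eta)$ as $b\to\infty$. We can therefore fix $b$ so that $q\le\frac12$ and $(\log(1/q)+2/\alpha)/b<c/\gamma$.

Let $J=\lceil k/b\rceil$ and $T=\lceil J/(\alpha q)\rceil=O(k)$. In both cases, for any constant $C_0$ and all large $n$,
\begin{equation}\label{eq:params}
Jb-k\le\delta k/2,\qquad\text{and \eqref{eq:room} holds whenever }\log L\ge\gamma^{-1}\log(m/s)-C_0 .
\end{equation}
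For $c<\infty$ this follows from $k\to\infty$ and the choice of $b$. For $c=\infty$ we have $Jb=k$, and the right side of \eqref{eq:room} is $O(k)=o(\log(m/s))$.

\medskip\noindent\textit{Step 2: cells, sectors and boxes.}
Define $\rho\to0$ by $\rho^d=\beta k/s$, where $\beta=\alpha\delta/(4\Gamma(4d)^d)$. By Lemma \ref{lem:explore}(ii) and Markov's inequality, for every $x$ and all large $n$,
\begin{equation}\label{eq:fewrandom}
P\big(\text{at least $\delta k/2$ random steps land in }B_{x,2d\rho}\big)\le\alpha .
\end{equation}
Tile $\mathbb{R}^d$ by the \textit{cells} $Q=z+[-\rho,\rho)^d$, $z\in2\rho\mathbb{Z}^d$. For each of the $2d$ signed coordinate vectors $e$, define the \textit{sector}
\[
V(Q,e)=\Big\{x:\ \sigma\rho+\max_{e'\perp e}|\ip{x-z}{e'}|\le\ip{x-z}{e}\le(1-\sigma)\rho\Big\}.
\]
Here $e'$ ranges over coordinate vectors, and the maximum is 0 if $d=1$. The sectors miss a fraction $O(\sigma)$ of each cell. Since $g$ and $\X$ are bounded, we can fix $\sigma\in(0,\frac12)$ so that, for all large $n$, $X$ lies in no sector with probability at most $\alpha$.

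The \textit{box} $\Pi(Q,e)$ is the cube $z+u\rho e+(-v\rho,v\rho)^d$. We claim that $u,v>0$ can be fixed so that the boxes are disjoint, lie in their cells, and satisfy the following for all $x\in V(Q,e)$:
\begin{itemize}
\item[(G1)] every point of $\Pi(Q,e)$ is strictly closer to $x$ than every point of every other box;
\item[(G2)] $\ip{x-y}{e}=\|x-y\|_\infty$ for all $y\in\Pi(Q,e)$.
\end{itemize}
By scaling and symmetry take $\rho=1$, $z=0$ and $e=e_1$. In either norm $x$ is strictly closer to 0 than to any other cell center, by a margin which is bounded below on the compact sector. Choose $u<\sigma/2$ smaller than a third of this margin. Then $ue_1$ is strictly closer to $x$ than all box centers in other cells. It is also strictly closer than the other centers $ue'$ in its own cell. For the Euclidean norm this follows from $\|x-ue'\|^2=\|x\|^2+u^2-2u\ip{x}{e'}$. For the maximum norm its distance is $x_1-u$, while theirs are at least $x_1$. By compactness, (G1) holds for all small enough $v<u/2$. Then $u+2v<\sigma$, which gives (G2).

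\medskip\noindent\textit{Step 3: ladders.}
Let $L_0=\lfloor\zeta(m/s)^{1/\gamma}\rfloor$, with $\zeta>0$ chosen below. We split each box $\Pi(Q,e)$, up to a null set, into ladders of $L_0$ open rungs, ordered by decreasing $\ip{\cdot}{e}$.

For the maximum norm there is one ladder, whose rungs are $L_0$ equal slabs perpendicular to $e$. For the Euclidean norm, cut the box into $(dL_0)^d$ equal cubes. A ladder consists of every $d^{th}$ cube in a column parallel to $e$. In both cases:
\begin{itemize}
\item[(G3)] if $x\in V(Q,e)$, and $y$ is in an earlier rung of a ladder than $y'$, then $\|x-y\|<\|x-y'\|$.
\end{itemize}
For the maximum norm this is immediate from (G2). For the Euclidean norm take $e=e_1$ and $\xi=y-y'$. The spacing of the rungs gives $\xi_1>\sum_{j\ge2}|\xi_j|$, so $\ip{x-y}{\xi}\ge0$ by (G2). Hence $\|x-y'\|^2\ge\|x-y\|^2+\|\xi\|^2$.

Fix $g_0>0$ with $P(g(X)<g_0)\le\alpha$. By Chebyshev's inequality there is a constant $\Lambda$ such that any set of mass at least $g_0\Lambda/(2m)$ holds at least $b$ pool points with probability at least $1-\alpha$. Every rung has volume at least
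\[
(2v/d)^d\rho^d/L_0^\gamma\ge(2v/d)^d\beta/(\zeta^\gamma m).
\]
Choose $\zeta$ so that this is at least $\Lambda/m$.

Call a cell \textit{good} if $\{g<g_0\}$ fills at most a quarter of each of its boxes, and on its intersection with $\X$ the function $f^*$ is constant and $\eta\le f\le1-\eta$. Each box is a fixed fraction of its cell. So by the Lebesgue density theorem and Regularity Condition \ref{reg}, almost every $x\in\mathcal{T}$ with $g(x)\ge g_0$ lies in a good cell for all large $n$.

By averaging, each box of a good cell has a ladder of which $\{g<g_0\}$ fills at most a quarter. Select one such ladder. At least half of its rungs have mass at least $g_0\Lambda/(2m)$. By Markov's inequality, with probability at least $1-2\alpha$ at least $L_0/4$ of its rungs hold $b$ or more pool points. In that case call the ladder \textit{full}, and form a block from $b$ points of each such rung, chosen by a fixed rule which ignores labels.

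A block is a success if at least $(\frac12+\delta)b$ of its labels differ from $f^*$. Given $D_n(X)$, blocks are independently successes with probability at least $q$. By \eqref{eq:params}, Lemma \ref{lem:search} applies to every full ladder for all large $n$.

\medskip\noindent\textit{Step 4: the algorithm.}
Fix a closed ball $F$ with $0<P_X(F)\le\alpha$. The algorithm $A$ runs the search of Lemma \ref{lem:search} on each full ladder in turn, inspecting a block by querying its points. If a random step has already labelled a required point, $A$ reads that label. The course of each search is thus a function of $D_n$ alone. When all searches have ended, $A$ queries unlabelled points of $F$, or arbitrary points if none remain there.

There are $O(\rho^{-d})=O(s/k)$ good cells, and each search needs at most $bT=O(k)$ labels. All searches together need $O(s)=o(n)$ labels. With probability at least $1-2s/n$, at most half of the steps are random. Since $n/m\to0$, the ball $F$ holds at least $n$ pool points with probability tending to 1. So with probability tending to 1, all searches end and all other queries of $A$ lie in $F$.

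\medskip\noindent\textit{Step 5: the vote.}
Fix $x\in\mathcal{T}$ which lies in a sector $V(Q,e)$ of a good cell and has $B_{x,2d\rho}\cap F=\emptyset$. Such points cover $\mathcal{T}$ except for mass $3\alpha+o(1)$. With probability at least $1-4\alpha-o(1)$, uniformly over such $x$, all of the following hold: the ladder in $\Pi(Q,e)$ is full, its search finds $J$ successes, the event in \eqref{eq:fewrandom} does not occur, and the conclusion of Step 4 holds.

The successful blocks of this search contain $Jb\ge k$ labelled points, all in $B_{x,2d\rho}$. By (G1) and (G3), they are strictly closer to $x$ than every other point queried by $A$. So each of the $k$ nearest neighbors of $x$ either belongs to one of these blocks, or was labelled by a random step in $B_{x,2d\rho}$. Fewer than $\delta k/2$ are of the second kind. Hence fewer than $Jb-k+\delta k/2\le\delta k$ points of the successful blocks are left out of the vote. The number of votes against $f^*(x)$ is therefore greater than
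\[
(\tfrac12+\delta)Jb-\delta k\ge k/2 ,
\]
and $f_n(x)\ne f^*(x)$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{EUCLIDEAN UPPER BOUND}

Let $\X\subset[-a,a]^d$. In this subsection $C$ denotes constants which depend only on $d$, $a$ and the bound on the density.

\begin{proof}[Proof of Lemma \ref{lem:close}]
By the Lebesgue differentiation theorem, $P_X(B_{x,r})/r^d$ has a positive limit for $P_X$-almost every $x$. For such $x$ we eventually have $P_X(B_{x,r})\ge8k/s$. So $B_{X,r}$ holds at least $4km/s$ pool points with probability tending to 1. Lemma \ref{lem:explore}(i) then gives $P(X^{(k)}\in B_{X,r})\to1$ uniformly in $A$.

Now condition on the labelled set, which is independent of $X$. If $y=X^{(k)}\in B_{X,r}$ and $y'$ is an intruder, then
\begin{equation}\label{eq:tie}
0\le\|X-y'\|^2-\|X-y\|^2\le2\epsilon r^2 .
\end{equation}

\medskip\noindent\textit{The case $\tau=k^2\sqrt\epsilon$.}
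With $S$ ranging over sets of $k$ labelled points, define
\[
G(x)=\min_S\sum_{z\in S}\big(\|z\|^2-2\ip{x}{z}\big).
\]
The minimum is attained by the $k$ nearest neighbors of $x$. The function $G$ is concave and piecewise linear, and its slope along a coordinate vector $e$ lies in $[-2ka,2ka]$. Put $\theta=r\sqrt\epsilon$ and
\[
\Phi_e(x)=2G(x)-G(x+\theta e)-G(x-\theta e)\ge0 .
\]
On a line parallel to $e$, a drop of $\kappa$ in the slope at position $t_0$ contributes $\kappa(\theta-|t-t_0|)_+$ to $\Phi_e$ at position $t$. The drops total at most $4ka$, so $\Phi_e$ has integral at most $4ka\theta^2$ over the line. By Fubini's theorem $E\Phi_e(X)\le Ck\theta^2$. Thus with probability at least $1-C/k$ we have $\Phi_e(X)\le k^2\theta^2$ for every coordinate vector $e$.

Bound $G(X-\theta e)$ from above using the $k$ nearest neighbors of $X$. Bound $G(X+\theta e)$ from above using the same set with $y$ replaced by $y'$. By \eqref{eq:tie},
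\[
\Phi_e(X)\ge2\theta\ip{y'-y}{e}-2\theta^2 .
\]
The same holds for $-e$, and $\Phi_{-e}=\Phi_e$. So $\|y'-y\|_\infty\le(k^2+2)\theta/2\le\tau r$ once $k\ge2$.

\medskip\noindent\textit{The case $\tau=U^2\epsilon$.}
The expected number of labelled points in $B_{X,3r}$ is at most $Cnr^d$, so this number exceeds $U$ with probability at most $C/k$. Call an ordered pair $(y,y')$ of labelled points \textit{admissible} if $B_{y,2r}$ holds at most $U$ labelled points, $y'\in B_{y,2r}$, and $\|y'-y\|_\infty>\tau r$. There are at most $nU$ admissible pairs.

Suppose that $B_{X,3r}$ holds at most $U$ labelled points, $X^{(k)}\in B_{X,r}$, and an intruder $y'$ violates the claimed bound. Then $(X^{(k)},y')$ is admissible. For a fixed admissible pair, \eqref{eq:tie} confines $X$ to a slab of width $\epsilon r^2/\|y'-y\|\le\epsilon r/\tau$. The part of this slab in $B_{y,r}$ has mass at most $Cr^d\epsilon/\tau$. Summing over admissible pairs gives probability at most $CnUr^d\epsilon/\tau=C/k$.
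\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spread}]
Condition on $X$ and on one pool point $y\in B_{X,r}$. The part of any sphere inside a cube of side $2\tau r$ lies on the boundary of a convex subset of the cube, so its surface measure is at most $2d(2\tau r)^{d-1}$. Integrate this over the radii of the shell containing $y$. The set of $y'$ in that shell with $\|y'-y\|_\infty\le\tau r$ then has mass at most $C\epsilon\tau^{d-1}r^d\le C/m$.

Let $j=\lceil\delta k/2\rceil$. This set holds $j$ or more other pool points with probability at most $\binom mj(C/m)^j\le C^j/j!$. The expected number of pool points in $B_{X,r}$ is at most $CN$. So the conclusion fails with probability at most $NC^{j+1}/j!$. This tends to 0, since $\log N=O(k)$ by \eqref{eq:logs}, while $k^{-1}\log j!\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:euclid}]
Fix $\delta$, take $M_n=k$, and list the indicators of $B_{x,j\epsilon r}$ for $1\le j\le H$. For the two claims use, respectively,
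\[
H=\big\lceil(k^{2(d-1)}N)^{2/(d+1)}\big\rceil,\quad\tau=k^2\sqrt\epsilon
\qquad\text{and}\qquad
H=\big\lceil(U^{2(d-1)}N)^{1/d}\big\rceil,\quad\tau=U^2\epsilon .
\]
In both cases $\epsilon\tau^{d-1}N\le1$. By \eqref{eq:logs}, $k^{-1}\log H\to2c/(d+1)$ in the first case. In the second case $\log U=o(k)$, so $k^{-1}\log H\to c/d$.

By Lemmas \ref{lem:close} and \ref{lem:spread}, with probability tending to 1 uniformly in $A$, we have $X^{(k)}\in B_{X,r}$ and the number $\nu$ of intruders is less than $\delta k/2$. Let $w$ indicate the smallest listed ball which contains $X^{(k)}$. Its labelled points are the $k$ nearest neighbors and the intruders. Property 1) holds once $r\le\delta$, and 2) holds since $|w|=k+\nu$. The sum in 3) equals $2\nu/(k+\nu)\le\delta$.
\end{proof}

\subsection{THE CONSISTENCY CRITERION}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Sufficiency is Proposition \ref{prop:examples}(ii) and Theorem \ref{thm:general} with $c=0$.

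Suppose $k/s\not\to0$, so that $k\ge\kappa s$ along a subsequence for some $\kappa\in(0,1]$. Take two disjoint closed unit cubes. Spread mass $\kappa/8$ uniformly on the first, with $f=1$, and the remaining mass uniformly on the second, with $f=0$. Let $A$ query the second cube whenever it can. With probability tending to 1 it always can, since $n/m\to0$. By Lemma \ref{lem:explore}(ii), the expected number of random steps in the first cube is at most $k/4$. So with probability at least $\frac12-o(1)$ the sample has at most $k/2$ labels equal to 1, and $f_n\equiv0$. Along the subsequence the risk is at least $\kappa/16-o(1)$, while $R^*=0$.

Suppose instead that $k/s\to0$ but $k/\log(m/s)\not\to\infty$. Along a subsequence, $\log(m/s)/k\to c\in(0,\infty]$. Let $P_X$ be uniform on a cube and $f\equiv\eta\in(0,\frac12)$ with $I(\eta)<c/d$. Proposition \ref{prop:attack} gives $\Rw\to1-\eta>R^*$ along this subsequence.
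\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:explore}]
The two requirements of Theorem \ref{thm:iff} imply $\log(m/s)=o(s)$. Conversely, if this holds then $k=\lceil\sqrt{s\log(m/s)}\rceil$ meets both. Since $\log s=o(s)$, the condition is equivalent to $\log m=o(s)$.

If $p_i=1/i$ then $s\sim\log n$ and $\log(m/s)\ge\log(n/s)\sim s$. Hence $k/s\to0$ forces $c=\infty$, and Theorem \ref{thm:main} gives $\Rw\to R^\pm(\infty)=1-\eta$.
\end{proof}

\end{document}
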